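# The Memory Cost of Higher-order Smoothness: A Near-Tight Memory–Regret Trade-off for High-dimensional Convex Learning under Online Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoother distribution drift permits smaller dynamic regret, and efficient non-stationary methods usually store only logarithmically many models. This paper shows that for convex losses these two benefits can be incompatible. We study proper learning of convex Lipschitz losses under supervised online label shift, with a fixed number of classes, horizon $T$, and dimension $d\ge 16T$. Up to logarithmic factors, we determine the minimax dynamic regret in terms of the memory, the $k$-th order path length ($k\ge1$), and the smoothness of the loss. With unit path length, nonsmooth losses, and $sd$ bits of memory, where $s$ is at least polylogarithmic, it is $\widetilde\Theta(T^{\frac{k+2}{2k+3}}+T^{3/5}s^{-2/5})$. The statistically optimal rate therefore needs the memory of $\widetilde\Theta(T^{\frac{k-1}{4k+6}})$ models. The lower bound allows unlimited computation and holds for the hinge loss with two classes on a suitable convex domain. The matching algorithm trains models ahead of time and refines them by multiresolution variance reduction. For losses with constant smoothness, it attains the optimal rate up to logarithms with $\mathcal O(d\log^3T)$ bits, in every dimension and without the label shift assumption.

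## 1. Introduction

In non-stationary online learning, a learner chooses a model $\theta_t$ from a convex set $\Theta\subseteq\mathbb R^d$ and then receives an example $z_t$ from a changing distribution $\mathcal D_t$. With $F_t(\theta)=\mathbb E_{z\sim\mathcal D_t}[\ell(\theta;z)]$, its performance is measured by the *dynamic regret* against the best model for each underlying distribution,

$$\mathbf{Reg}_T\triangleq\mathbb E\Big[\sum_{t=1}^TF_t(\theta_t)\Big]-\sum_{t=1}^T\min_{\theta\in\Theta}F_t(\theta).\tag{1}$$

A central example is *online label shift*, where only the class proportions change (Wu et al., 2021; Bai et al., 2022; Baby et al., 2023). When their path length is bounded, the optimal rate is $T^{2/3}$.

Qian et al. (2024) pursue two further goals. One is to exploit higher-order smoothness, which improves the rate to $T^{\frac{k+2}{2k+3}}$ under a bounded $k$-th order path length. The other is to stay close to the cost of a single model. Their higher-order guarantees need either noisy observations of a smooth comparator or an optimal classifier that is a reweighting of an offline model. Their label shift method for general convex losses covers only $k=0$. They close by asking whether non-stationarity makes an $\mathcal O(\log T)$ overhead over stationary learning necessary.

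In this paper, we answer the storage version of that question for convex learning under label shift. At higher orders, the necessary overhead is *polynomial*. Let $P$ bound the $k$-th order path length, let $\beta\in[1,\infty]$ be the smoothness of the loss, and let the learner have $sd$ bits. Define

$$L=\frac{T}{(1+P)^{1/(k+1)}},\qquad R_{\rm stat}=\sqrt T+T^{\frac{k+2}{2k+3}}P^{\frac1{2k+3}},\qquad R_{\rm mem}(s)=T\min\Big\{\frac1{(sL)^{2/5}},\frac{\beta^{1/4}}{(sL)^{1/2}}\Big\}.\tag{2}$$

Here $L$ is the time scale on which the distribution can change by a constant. For $d\ge16T$ and $s$ at least a constant times $\log^3T$, we prove that the minimax regret under supervised label shift is

$$\widetilde\Theta\big(R_{\rm stat}+R_{\rm mem}(s)\big).$$

Table 1 lists some consequences. Its first row already holds for the hinge loss when the proportion of positive examples moves linearly in time. Regret $\widetilde{\mathcal O}(\sqrt T)$ is attainable there, but it takes the memory of about $T^{1/4}$ models. Without drift, one model suffices.

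**Table 1.** Minimax rates under supervised label shift for $d\ge16T$, up to logarithms. The overhead is the least $s$ that attains the unlimited-memory rate.

| Drift | Convex Lipschitz loss | Regret, $\widetilde{\mathcal O}(d)$ bits | Regret, unlimited memory | Overhead |
|---|---|---|---|---|
| linear ($k=1$, $P=0$) | nonsmooth | $T^{3/5}$ | $T^{1/2}$ | $T^{1/4}$ |
| order $k$, $P=1$ | nonsmooth | $T^{3/5}$ | $T^{\frac{k+2}{2k+3}}$ | $T^{\frac{k-1}{4k+6}}$ |
| linear | $\beta\le T^{2/5}$ | $\beta^{1/4}T^{1/2}$ | $T^{1/2}$ | $\sqrt\beta$ |
| order $k$, $P=1$ | $\beta=\mathcal O(1)$ | $T^{\frac{k+2}{2k+3}}$ | $T^{\frac{k+2}{2k+3}}$ | $1$ |

The obstruction is that a smooth path of distributions can have a very rough path of minimizers. A good model may expire in less time than it takes to learn one. The learner must then train many future models at once, and no encoding can compress them into the space of one.

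Smooth losses escape this obstruction, because two nearly optimal models then have similar gradients on most examples. Our algorithm uses this to pass gradient estimates from coarse time scales to fine ones. As a result, the last row of Table 1 holds for general distribution drift as well.

**Related Work.** The closest algorithm is that of Baby et al. (2023) for supervised label shift. It treats $k=0$, allows nonconvex losses, and stores all past examples. The closest lower bound is that of Chen et al. (2022), whose continual learner must end up performing well on all tasks together. Our learner is evaluated only on the current distribution and may forget the past. Appendix A has further discussion and credits the techniques we use.

**Organization.** Section 2 sets up the problem. Section 3 gives the algorithm and its guarantees. Section 4 gives the lower bound and the trade-off, and Section 5 concludes. Appendix B collects facts about smooth drift, and Appendix C proves the theorems.

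## 2. Performance Measure

A *problem* is a pair $(\Theta,\ell)$ known to the learner. Examples have the form $z=(x,y)$, where the label $y$ takes one of $K$ values. Unmarked norms are Euclidean.

**Assumption 1** (convex problem). *The set $\Theta\subseteq\mathbb R^d$ is compact and convex, with $\|\theta\|\le3$ on $\Theta$. Each $\ell(\cdot\,;z)$ is convex and 1-Lipschitz on $\mathbb R^d$, with $\beta$-Lipschitz gradient. The value $\beta=\infty$ imposes no smoothness, and then $\nabla\ell$ is a fixed measurable subgradient.*

Subtracting $\ell(0;z)$ does not affect regret, so we may assume $|\ell|\le3$ on $\Theta$. An *environment* is a sequence $\mathcal D_1,\dots,\mathcal D_T$ fixed in advance, and the examples $z_t\sim\mathcal D_t$ are independent. It is a *label shift* environment if $\mathcal D_t(x\mid y)$ does not depend on $t$. We write $\boldsymbol\mu_t$ for the vector of class probabilities, and set

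$$\Delta_t(\theta)=F_t(\theta)-\min_\Theta F_t\in[0,6],\qquad \nabla F_t(\theta)=\mathbb E_{\mathcal D_t}[\nabla\ell(\theta;z)].$$

**Definition 1** ($B$-bit learner). *The learner carries a state of $B$ bits between rounds. Its decision $\theta_t\in\Theta$ is a function of the state. Its next state is a function of the state and the whole example $z_t$. Both functions are arbitrary, and may depend on $t$ and on an unlimited random seed.*

**Non-stationarity Measure.** Let $\mathsf D$ be the forward difference in time, and let $\|\cdot\|_1$ be the total variation norm of a signed measure. For an interval $U\subseteq[T]$, let $A_j(U)$ be the sum of $\|\mathsf D^j\mathcal D_t\|_1$ over all $t$ with $t,t+j\in U$. Put $A_j=A_j([T])$. The *$k$-th order path length* is

$$P_T^k\triangleq T^kA_{k+1}.$$

Under label shift it equals $T^k\sum_t\|\mathsf D^{k+1}\boldsymbol\mu_t\|_1$, the measure used by Qian et al. (2024), which originates in trend filtering (Tibshirani, 2014).

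Throughout, $k\ge1$ and $K$ are fixed, $T\ge k+2$, and $P_T^k\le P$ with $0\le P\le T^{k+1}$. The symbols $\lesssim$, $\asymp$ and $\mathcal O$ hide constants depending only on $k$ and $K$. Tildes also hide powers of $\Lambda\triangleq\log T$. We will use

$$T/\sqrt L\lesssim R_{\rm stat}.\tag{3}$$

Indeed, $L\asymp T$ if $P<1$. If $P\ge1$, then $R_{\rm stat}\asymp TL^{-\frac{k+1}{2k+3}}$ and $L\ge1/2$.

## 3. Lookahead Framework

The algorithm takes as input $T$, $k$, and a memory parameter $s$, which is a power of two. It needs neither $P$ nor $\beta$.

### 3.1. Training Models Ahead of Time

**Extrapolation.** Let $W$ be a window of $m\ge k+1$ consecutive rounds starting at $r_0$, and let $q=\lfloor m/(k+1)\rfloor$. For each $0\le i<q$, form the Lagrange interpolant through the rounds $r_0+i,\ r_0+i+q,\dots,r_0+i+kq$. Averaging these $q$ interpolants defines weights $\lambda_r^W(t)$, which are polynomials in $t$ of degree at most $k$. For every polynomial $p$ of degree at most $k$,

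$$\sum_{r\in W}\lambda_r^W(t)\,p(r)=p(t),\qquad\text{and}\qquad|\lambda_r^W(t)|\lesssim1/m\ \text{ if }\operatorname{dist}(t,W)\le7m.\tag{4}$$

**Reweighting.** Suppose $\widehat{\boldsymbol\mu}(\cdot)$ is a polynomial estimate of the class probabilities. To train at round $r$ for a future round $a$, we give label $y$ the weight

$$\omega_r(y)=\widehat\mu_y(a)/\widehat\mu_y(r),\qquad 0/0=0.$$

Round $r$ is *usable* if $|\widehat\mu_y(a)|\le C_1|\widehat\mu_y(r)|$ for all $y$, where $C_1=(1+32kK)^k$. Other rounds are skipped. This rule removes any need for a lower bound on the class probabilities.

### 3.2. Multiresolution Refinement

Let $m_0$ be the least power of two that is at least $4kK$. For each power of two $n\in[m_0,T/8]$, we run a *tower* with levels $m=n,n/2,\dots,m_0$. Put $h_m=\max\{1,m/s\}$.

Level $m$ has a *node* $J=(m,a)$ for each multiple $a$ of $h_m$ in $[6n,T]$. This node *serves* the rounds $[a,a+h_m)\cap[T]$. Nodes of level $n$ are *roots*. The *parent* of any other node is the node of level $2m$ that serves $a$.

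Each node computes a model $\theta_J$ and a vector polynomial $\widehat g_J(t)$ that estimates $\nabla F_t(\theta_J)$. For a node with parent $I$, define

$$G(\theta;z)=\nabla\ell(\theta;z)-\nabla\ell(\theta_I;z).$$

For a root, use $G=\nabla\ell$ and $\widehat g_I=0$.

> **Algorithm 1: Node $J=(m,a)$**
>
> 1. **Labels.** A root computes $\widehat\mu_y(t)=\sum_{r\in W}\lambda^W_r(t)\mathbb 1\{y_r=y\}$ on $W=[a-5m,a-4m)$. Every other node uses its root's estimate.
> 2. **Training.** Start from any $w\in\Theta$ and $S=1$. In each usable round $r\in[a-4m,a-3m)$, set
> $$w_r=w,\quad u_r=\omega_r(y_r)G(w_r;z_r),\quad S\leftarrow S+\|u_r\|^2,\quad w\leftarrow\Pi_\Theta\big[w_r-(u_r+\widehat g_I(a))/\sqrt S\big].$$
> Let $\theta_J$ be the average of these $w_r$.
> 3. **Measuring.** On $W=[a-3m,a-2m)$, compute $\widehat g_J(t)=\widehat g_I(t)+\sum_{r\in W}\lambda_r^W(t)G(\theta_J;z_r)$.
> 4. **Serving.** Propose $\theta_J$ in the rounds served by $J$, then delete the node.

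The schedule is feasible: a parent $(2m,a')$ has $a'\le a$, so it finishes measuring before round $a-4m$.

Each pair $(n,m)$ proposes one model per round, using a fixed default before round $6n$. The learner plays the Hedge-weighted average of these $\mathcal O(\Lambda^2)$ proposals. It restarts Hedge at rounds $1,2,4,\dots$.

### 3.3. Theoretical Analysis

**Theorem 1** (Regret under Label Shift). *Under Assumption 1, in every dimension and every label shift environment with $P_T^k\le P$, the framework satisfies*

$$\mathbf{Reg}_T\lesssim\Lambda^3\big(R_{\rm stat}+R_{\rm mem}(s)\big).$$

For general drift we use the *unweighted* version. It omits Step 1, treats every round as usable, and sets $\omega_r\equiv1$.

**Theorem 2** (Regret under General Drift). *Under Assumption 1 with $\beta<\infty$, in every dimension and every environment with $P_T^k\le P$, the unweighted framework with $s=1$ satisfies*

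$$\mathbf{Reg}_T\lesssim\Lambda^3\big(R_{\rm stat}+T\sqrt{\beta/L}\big).$$

*By (3), this is $\widetilde{\mathcal O}(R_{\rm stat})$ when $\beta=\mathcal O(1)$.*

**Theorem 3** (Efficiency). *Both versions use $\mathcal O(s\Lambda^2)$ loss evaluations, gradients and projections per round. They can be run as $\mathcal O(sd\Lambda^3)$-bit learners with the same regret bounds.*

**Remark 1** (role of smoothness). A short window gives a noisy estimate of a gradient. A child, however, estimates only a gradient *difference* between two nearly optimal models. Its variance is of order $\beta$ times their excess risk. Fine levels can therefore follow the minimizer quickly while keeping the accuracy of the root's long window. ¶

## 4. Memory Complexity of Online Label Shift

Our lower bound uses labels $y=\pm1$, features with $\|x\|\le1$, and the loss

$$\ell(\theta;x,y)=\psi_\beta(1-y\langle\theta,x\rangle),\qquad\psi_\beta(r)=\max_{0\le\alpha\le1}\Big\{\alpha r-\frac{\alpha^2}{2\beta}\Big\}.\tag{5}$$

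This is the hinge loss for $\beta=\infty$ and its standard smoothing otherwise. It satisfies Assumption 1.

### 4.1. Lower Bound

**Theorem 4** (Lower Bound). *Let $\beta\in[1,\infty]$, let $s\ge1$ be an integer, and let $d\ge16T$. There is a domain $\Theta$ as in Assumption 1, depending on these parameters and on $T,k,P$, with the following property. For the loss (5), every $sd$-bit learner has*

$$\mathbf{Reg}_T\gtrsim R_{\rm stat}+R_{\rm mem}(s)$$

*in some two-class label shift environment with $P_T^k\le P$. This holds even if the initial state is an arbitrary function of the class-conditional distributions.*

The construction hides $M$ independent unit vectors in the class-conditional distributions. As the class probability moves, these vectors become relevant one after another, each for about $L/M$ rounds. Not knowing the relevant vector costs $\varepsilon$ per round, and learning it takes $\varepsilon^{-2}$ examples.

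Consider a window in which $32s$ vectors become relevant. The state at its start is too small to describe them. The examples inside it are too few to learn them if $\varepsilon^2\lesssim M/(sL)$. The construction is possible when $M^2\lesssim\min\{\beta,1/\varepsilon\}$, and the best choice of $M$ gives $R_{\rm mem}$.

### 4.2. The Trade-off

Let $\mathcal R(s)$ be the minimax regret of $sd$-bit learners over label shift environments with $P_T^k\le P$, for the worst problem satisfying Assumption 1.

**Theorem 5** (Memory–Regret Trade-off). *Let $K\ge2$ and $d\ge16T$. There is $C=C(k,K)$ such that, for every integer $s\ge C\Lambda^3$,*

$$R_{\rm stat}+R_{\rm mem}(s)\ \lesssim\ \mathcal R(s)\ \lesssim\ \Lambda^5\big(R_{\rm stat}+R_{\rm mem}(s)\big).$$

*The memory necessary and sufficient for regret $\widetilde{\mathcal O}(R_{\rm stat})$ is $\widetilde\Theta(s^\star d)$ bits, where, with $\epsilon=R_{\rm stat}/T$,*

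$$s^\star=\max\Big\{1,\ L^{-1}\min\big\{\epsilon^{-5/2},\sqrt\beta\,\epsilon^{-2}\big\}\Big\}.$$

For nonsmooth losses and $P\ge1$, this gives $s^\star\asymp L^{\frac{k-1}{4k+6}}$. The order $k=1$ thus costs only logarithmic overhead, and every higher order costs a power of $L$.

**Remark 2** (unsupervised adaptation). Theorem 4 also applies to the protocol of Bai et al. (2022) and Qian et al. (2024), with unlimited labeled offline data followed by an unlabeled stream. Whatever is kept of the offline data counts as state. This is consistent with the reweighting guarantee of Qian et al. (2024), since our minimizers are not reweightings of one stored model. ¶

**Remark 3** (Euclidean ball). For $\beta=\infty$, the lower bound also holds on the ball of radius 3, with the loss $\frac12(\ell(\theta;z)+\operatorname{dist}(\theta,\Theta))$. This loss is at least $\frac12\ell(\Pi_\Theta\theta;z)$, with equality on $\Theta$. Projecting a learner's decisions onto $\Theta$ therefore gives a learner for the original problem with at most twice the regret. ¶

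## 5. Conclusion

We determined, up to logarithms, the memory needed to exploit smooth label shift in high-dimensional convex learning. For nonsmooth losses, the optimal rates at orders $k\ge2$ require polynomially many models' worth of memory. For losses with constant smoothness, polylogarithmically many suffice, even under general drift.

Three cases remain open. Our lower bound does not cover dimensions much smaller than $T$. It does not cover improper learners, which may predict outside the model class after seeing $x_t$. Finally, for nonsmooth losses under general drift, the lower bound applies but we have no matching algorithm.

## A. Related Work

**Dynamic regret and its cost.** Besbes et al. (2015) obtain the $T^{2/3}$ rate under a first-order variation budget by restarting gradient descent. Zhang et al. (2018) adapt to an unknown comparator path length with $\mathcal O(\log T)$ base learners. Zhao et al. (2022) reduce the number of projections, and Lu & Hazan (2022) reduce the number of base learners. Higher-order smoothness is studied for trend filtering by Baby & Wang (2020). For bandits, Jia et al. (2023) and Suk (2024) find the same statistical exponents as in $R_{\rm stat}$.

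**Memory lower bounds.** Such bounds are known for regression (Steinhardt & Duchi, 2015; Sharan et al., 2019), first-order convex optimization (Marsden et al., 2022), and experts (Peng & Rubinstein, 2023). In our setting, every fixed distribution can be learned at the minimax rate $\sqrt T$ with $\widetilde{\mathcal O}(d)$ bits, so the extra memory is due to drift alone.

**Techniques.** Our proofs build on several known ideas.

- Weighting by ratios of estimated class probabilities follows Baby et al. (2023).
- The control variate and inequality (10) are from SVRG (Johnson & Zhang, 2013). Streaming and nested versions are due to Frostig et al. (2015) and Zhou et al. (2018).
- Inequality (9) combines adaptive step sizes (Streeter & McMahan, 2010) with composite updates (Duchi et al., 2010).
- Giesen et al. (2012) show that approximating a concavely parameterized solution path takes $\Theta(\varepsilon^{-1/2})$ pieces. That phenomenon underlies Lemma 3 and the grid in our hard instance.
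- The information step in Appendix C.4 is in the style of random access code bounds (Nayak, 1999). The statistical part is the standard block argument, as in Besbes et al. (2015).

## B. Background: Smooth Drift

Let $U$ be an interval of at least $k+1$ rounds. Write $\mathcal D_t=p_t+\mathcal E_t$ on $U$, where $p_t$ is the measure-valued polynomial of degree at most $k$ that interpolates the first $k+1$ distributions. For $j\le k$, the difference $\mathsf D^j\mathcal E$ vanishes at the left end of $U$. Also $\mathsf D^{k+1}\mathcal E=\mathsf D^{k+1}\mathcal D$. Repeated summation gives

$$\|\mathsf D^j\mathcal E_t\|_1\le|U|^{k-j}A_{k+1}(U)\qquad(0\le j\le k,\ \ t,t+j\in U).\tag{6}$$

**Lemma 1** (extrapolation). *Let $W\subseteq U$ be intervals with $|W|=m\ge k+1$ and $|U|\le7m$. Let $\phi$ be a fixed vector-valued function with $\|\phi\|\le2$. For every $t\in U$,*

$$\mathbb E\Big\|\sum_{r\in W}\lambda_r^W(t)\phi(z_r)-\mathbb E_{\mathcal D_t}\phi\Big\|\lesssim m^kA_{k+1}(U)+\sqrt{\tfrac1m\max_{r\in W}\mathbb E_{\mathcal D_r}\|\phi\|^2}.$$

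*Proof.* By (4), the bias is at most $2\|\sum_r\lambda_r^W(t)\mathcal E_r-\mathcal E_t\|_1$. By (4) and (6), this is bounded by the first term. By independence, the variance is at most $\sum_r\lambda_r^W(t)^2\,\mathbb E_{\mathcal D_r}\|\phi\|^2$, which gives the second term. □

**Lemma 2** (lower-order variation). *We have $A_1\lesssim T/L$ and $A_2\lesssim T/L^2$.*

*Proof.* If $L<4k+4$, use $A_j\le2^jT$. Otherwise cover $[T]$ by $\mathcal O(T/L)$ intervals of $\lfloor L\rfloor$ rounds, with bounded overlap, so that any three consecutive rounds lie in one interval.

On such an interval $U$, (6) gives $\|p_t\|_1\le1+L^kA_{k+1}(U)$. Expressing $p$ by Lagrange interpolation at $k+1$ points spaced $\lfloor|U|/(k+1)\rfloor$ apart gives $\|\mathsf D^jp_t\|_1\lesssim L^{-j}(1+L^kA_{k+1}(U))$. For $j\in\{1,2\}$ we obtain, using (6) again,

$$A_j(U)\lesssim L^{1-j}+L^{k+1-j}A_{k+1}(U).$$

When $j=k+1$ this inequality is trivial. Now sum over the cover and use $L^{k+1}A_{k+1}\le T$. □

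**Lemma 3** (models expire at second order). *There are numbers $c_t\ge0$ with $\sum_tc_t\lesssim T/L^2$ such that, for all $\theta\in\Theta$ and $u\ge0$ with $a\pm u\in[T]$,*

$$\Delta_{a+u}(\theta)\le2\Delta_a(\theta)+u\sum_{|r|<u}c_{a+r}.$$

*Proof.* Write $\partial^2f_t=f_{t+1}-2f_t+f_{t-1}$ and $V_t=\min_\Theta F_t$. Put $c_t=3\|\partial^2\mathcal D_t\|_1-\partial^2V_t$ for $1<t<T$, and $c_t=0$ otherwise. Then $\partial^2\Delta_t(\theta)\le c_t$ for every $\theta\in\Theta$. Taking $\theta$ to be a minimizer of $F_t$ makes the left side nonnegative, so $c_t\ge0$.

The terms $\partial^2V_t$ telescope, and therefore $\sum_tc_t\le3A_2+6\max_t\|\mathsf D\mathcal D_t\|_1$. The maximum is at most $A_1/(T-1)+A_2$. Lemma 2 and $L\le T$ give $\sum_tc_t\lesssim T/L^2$. Finally,

$$\Delta_{a+u}+\Delta_{a-u}-2\Delta_a=\sum_{|r|<u}(u-|r|)\,\partial^2\Delta_{a+r},$$

and $\Delta_{a-u}\ge0$. □

**Lemma 4** (usable rounds). *For any polynomial $\widehat{\boldsymbol\mu}$ of degree at most $k$, at least $m/2$ training rounds of a node $(m,a)$ are usable.*

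*Proof.* The coordinates $\widehat\mu_y$ that are not identically zero have at most $kK$ complex roots in total. Discard the rounds within distance $m/(8kK)$ of a root. Since $m\ge4kK$, at most $kK(\frac m{4kK}+1)\le m/2$ rounds are discarded. A remaining round $r$ has $|a-r|\le4m$, so every root $\rho$ satisfies $|a-\rho|\le(1+32kK)|r-\rho|$. Multiply these inequalities over the roots of $\widehat\mu_y$. □

## C. Proofs

### C.1. Analysis of One Tower

We analyze both versions together. Set $\iota=0$ for the weighted version under label shift, and $\iota=1$ for the unweighted version under general drift.

For a node $J=(m,a)$, let $U_J=[a-5m,a+m]\cap[T]$. Define the deterministic quantities

$$\alpha_J=m^kA_{k+1}(U_J),\qquad\nu_J=A_1(U_J),\qquad\kappa_J=(h_m-1)\sum_{|r|<h_m}c_{a+r}.$$

Let $\gamma_J$ be the expected average of $\Delta_a(w_r)$ over the usable training rounds. Let $e_J$ be the maximum of $\mathbb E\|\widehat g_J(t)-\nabla F_t(\theta_J)\|$ over the rounds $t$ served by $J$. Convexity gives $\mathbb E\Delta_a(\theta_J)\le\gamma_J$. By Lemma 3,

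$$\mathbb E\Delta_t(\theta_J)\le2\gamma_J+\kappa_J\qquad\text{for every }t\text{ served by }J.\tag{7}$$

**Lemma 5** (one node). *Let $J=(m,a)$ have parent $I$ and root $J_0$ in tower $n$. Then*

$$\begin{aligned}\gamma_J&\lesssim e_I+n^{-1/2}+\alpha_{J_0}+\iota\nu_J+1/m+\sqrt{\Sigma_J/m},\\ e_J&\le e_I+\mathcal O\big(\alpha_J+\sqrt{\Sigma_J/m}\big).\end{aligned}\tag{8}$$

*For a root, $e_I=0$ and $\Sigma_J=1$. For other nodes, we assume $\beta<\infty$ and set $\Sigma_J=\beta(\gamma_J+\gamma_I+\kappa_I)+\nu_J$.*

*Proof.* The history before training determines $\widehat{\boldsymbol\mu}$, $\theta_I$, $g\triangleq\widehat g_I(a)$, and the set of usable rounds. By Lemma 4 there are $m'\ge m/2$ usable rounds, and sums in Steps 1 and 2 range over them. Let $\theta^\star$ minimize $F_a$ on $\Theta$. For a root, read $\nabla F_t(\theta_I)$ as zero.

**Step 1. A pathwise inequality.** Let $\eta_r=S^{-1/2}$ be the step size at round $r$, and let $w_r^+$ be the next iterate. Optimality of the projection gives

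$$\langle u_r+g,w_r^+-\theta^\star\rangle\le\frac{\|w_r-\theta^\star\|^2-\|w_r^+-\theta^\star\|^2-\|w_r^+-w_r\|^2}{2\eta_r}.$$

Add $\langle u_r+g,w_r-w_r^+\rangle$ to both sides, and use $\langle u_r,w_r-w_r^+\rangle\le\frac{\eta_r}2\|u_r\|^2+\frac1{2\eta_r}\|w_r-w_r^+\|^2$. On summing, the terms $\langle g,w_r-w_r^+\rangle$ telescope. The step sizes are nonincreasing, the diameter is at most 6, and $\sum_r\eta_r\|u_r\|^2\le2(1+\sum_r\|u_r\|^2)^{1/2}$. Hence

$$\sum_r\langle u_r+g,w_r-\theta^\star\rangle\le19\Big(1+\sum_r\|u_r\|^2\Big)^{1/2}+6\|g\|.\tag{9}$$

**Step 2. Bias.** Let $\rho_r=\|\omega_r\mathcal D_r-\mathcal D_a\|_1$, where $\omega_r\mathcal D_r$ is the reweighted signed measure. Since $\|G\|\le2$,

$$\big\|\mathbb E[u_r+g\mid z_1,\dots,z_{r-1}]-\nabla F_a(w_r)\big\|\le2\rho_r+\|g-\nabla F_a(\theta_I)\|.$$

If $\iota=1$, then $\rho_r\le\nu_J$. If $\iota=0$, label shift and the identity $\omega_r(y)\widehat\mu_y(r)=\widehat\mu_y(a)$ give

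$$\rho_r\le C_1\|\widehat{\boldsymbol\mu}(r)-\boldsymbol\mu_r\|_1+\|\widehat{\boldsymbol\mu}(a)-\boldsymbol\mu_a\|_1.$$

The round $a$ and all training rounds lie in $U_{J_0}$. By Lemma 1, the right side has expectation $\mathcal O(n^{-1/2}+\alpha_{J_0})$ for every training round, usable or not. Since $m'\ge m/2$, in both cases

$$\mathbb E\Big[\frac1{m'}\sum_r\rho_r\Big]\lesssim n^{-1/2}+\alpha_{J_0}+\iota\nu_J.$$

Now use $\Delta_a(w_r)\le\langle\nabla F_a(w_r),w_r-\theta^\star\rangle$ and $\mathbb E\|g\|\le1+e_I$. Dividing (9) by $m'$, taking expectations, and applying Jensen's inequality yields

$$\gamma_J\lesssim e_I+n^{-1/2}+\alpha_{J_0}+\iota\nu_J+\frac1m+\Big(\frac1m\,\mathbb E\Big[\frac1{m'}\sum_r\|u_r\|^2\Big]\Big)^{1/2}.$$

**Step 3. Variance.** For a root, $\|G\|\le1$. For other nodes, convexity and smoothness on $\mathbb R^d$ give, for $\theta\in\Theta$,

$$\mathbb E_{\mathcal D_a}\|\nabla\ell(\theta;z)-\nabla\ell(\theta^\star;z)\|^2\le2\beta\big(\Delta_a(\theta)-\langle\nabla F_a(\theta^\star),\theta-\theta^\star\rangle\big)\le2\beta\Delta_a(\theta).\tag{10}$$

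For every $r\in U_J$ we have $\|\mathcal D_r-\mathcal D_a\|_1\le\nu_J$, and so

$$\mathbb E_{\mathcal D_r}\|G(\theta;z)\|^2\le4\beta\big(\Delta_a(\theta)+\Delta_a(\theta_I)\big)+4\nu_J.\tag{11}$$

Since $I$ serves $a$, (7) gives $\mathbb E\Delta_a(\theta_I)\le2\gamma_I+\kappa_I$. Apply (11) with $\theta=w_r$ and use $|\omega_r|\le C_1$. This gives $\mathbb E[\frac1{m'}\sum_r\|u_r\|^2]\lesssim\Sigma_J$ and proves the first line of (8).

**Step 4. Measuring.** Condition on the history before the measuring window. Apply Lemma 1 to $\phi=G(\theta_J;\cdot)$, whose mean under $\mathcal D_t$ is $\nabla F_t(\theta_J)-\nabla F_t(\theta_I)$. By Step 3 with $\theta=\theta_J$ and Jensen's inequality, the expected error is $\mathcal O(\alpha_J+\sqrt{\Sigma_J/m})$. Every round served by $J$ is served by $I$, so the triangle inequality gives the second line of (8). □

**Lemma 6** (one level). *Let $J_m(t)$ be the node of level $m$ in tower $n$ that serves $t$. For $6n\le\tau\le T$,*

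$$\sum_{t=6n}^\tau\mathbb E\Delta_t(\theta_{J_m(t)})\lesssim\Lambda^2\Big[\frac\tau{\sqrt n}+n^{k+1}A_{k+1}+T\Big(\frac m{sL}\Big)^2+\iota\frac{mT}L+Z\Big],\tag{12}$$

*where $Z=0$ if $m=n$. If $m<n$ and $\beta<\infty$, then*

$$Z=T\Big(\frac\beta m+\frac1{\sqrt L}+\frac{\sqrt{\beta n}}{sL}+\iota\sqrt{\beta/L}\Big).$$

*Proof.* For a node quantity $f$ and a level $l$, write $\bar f_l=\frac1\tau\sum_{t=6n}^\tau f_{J_l(t)}$. Put $N=T/\tau\ge1$. A given round belongs to $U_{J_l(t)}$ for $\mathcal O(l)$ values of $t$. A given $c_r$ appears in $\kappa_{J_l(t)}$ for $\mathcal O(h_l)$ values of $t$. Lemmas 2 and 3 therefore give

$$\bar\alpha_l\lesssim l^{k+1}A_{k+1}/\tau,\qquad\bar\nu_l\lesssim Nl/L,\qquad\bar\kappa_l\lesssim N\big(l/(sL)\big)^2.$$

Let $\zeta_0=n^{-1/2}+n^{k+1}A_{k+1}/\tau$. For roots, (8) gives $\bar e_n\lesssim\zeta_0$ and $\bar\gamma_n\le C(\zeta_0+\iota Nn/L)$ for a constant $C$. Together with (7), this proves the case $m=n$.

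For $m<n$, put

$$\zeta=\zeta_0+\sqrt N\Big(\frac1{\sqrt L}+\frac{\sqrt{\beta n}}{sL}+\iota\sqrt{\beta/L}\Big).$$

The parent of $J_l(t)$ is $J_{2l}(t)$. We average (8) over $t$ and apply Cauchy–Schwarz. After enlarging $C$, we get for $m\le l<n$

$$\begin{aligned}\bar\gamma_l&\le C\Big(\bar e_{2l}+\zeta+\iota Nl/L+1/l+\sqrt{\beta(\bar\gamma_l+\bar\gamma_{2l})/l}\Big),\\ \bar e_l&\le\bar e_{2l}+C\Big(\zeta+\sqrt{\beta(\bar\gamma_l+\bar\gamma_{2l})/l}\Big).\end{aligned}$$

Let $X=\max_{m\le l\le n}(\bar\gamma_l-C\iota Nl/L)_+$, which is at most 6. Each square root above is $\mathcal O(\sqrt{\beta X/m}+\zeta)$. There are $\mathcal O(\Lambda)$ levels, so the second recursion gives $\bar e_l\lesssim\Lambda(\zeta+\sqrt{\beta X/m})$. The first recursion and the root bound then give

$$X\lesssim\Lambda\zeta+1/m+\Lambda\sqrt{\beta X/m}.$$

Since $\beta\ge1$, it follows that $X\lesssim\Lambda\zeta+\Lambda^2\beta/m$. By (7), the left side of (12) is at most $\tau(2X+2C\iota Nm/L+\bar\kappa_m)$. Using $\tau N=T$ and $\tau\sqrt N\le T$ completes the proof. □

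### C.2. Proof of Theorems 1 and 2

Let $R$ be the expression in parentheses in the relevant theorem, and let $\epsilon=R/T$. If $\epsilon^{-2}<m_0$, the trivial bound $6T$ suffices. Otherwise let $n^\star$ be the largest power of two that is at most $\epsilon^{-2}$. From $R\ge R_{\rm stat}$ we get $\epsilon^{2k+3}\ge P/T^{k+1}$, and hence $(n^\star)^{k+1}A_{k+1}\le R$.

**Step 1. Choose a level $m^\star$.** Let $m^\circ$ be the smaller of $n^\star$ and the least power of two that is at least $\max\{m_0,\beta/\epsilon\}$. Then $m^\circ\lesssim\beta/\epsilon$. If $m^\circ<n^\star$, then also $\beta/m^\circ\le\epsilon$.

- *Theorem 1, with $\epsilon\ge(sL)^{-2/5}$.* Take $m^\star=n^\star$. Then $Z=0$ and $(m^\star/(sL))^2\le\epsilon^{-4}(sL)^{-2}\le\epsilon$.
- *Theorem 1, with $\epsilon<(sL)^{-2/5}$.* Since $R\ge R_{\rm mem}(s)$, we have $\beta\le\epsilon^4(sL)^2<1/\epsilon$. Take $m^\star=m^\circ$. Then $(m^\star/(sL))^2\lesssim\beta\epsilon^2\le\epsilon$ and $\sqrt{\beta n^\star}/(sL)\le\epsilon$.
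- *Theorem 2.* Here $s=1$ and $1\le\beta\le\epsilon^2L$. Take $m^\star=m^\circ$. Then $m^\star/L\lesssim\epsilon$, $\sqrt{\beta n^\star}/L\le\epsilon$, and $\sqrt{\beta/L}\le\epsilon$.

In each case, using (3), every term in the brackets of (12) is $\mathcal O(R)$ for the pair $(n^\star,m^\star)$.

**Step 2. Sum over epochs.** Consider the epoch $[2^j,2^{j+1})\cap[T]$, with last round $\tau$. The epochs with $2^{j-3}<m_0$ contain $\mathcal O(1)$ rounds in total. For any other epoch, take $n=\min\{n^\star,2^{j-3}\}$ and $m=\min\{m^\star,n\}$.

The epoch lies in $[6n,\tau]$, and $\tau/\sqrt n\lesssim R+\sqrt T\lesssim R$. If $m<n$, then $m=m^\star<n^\star$. The other terms of (12) are therefore no larger than in Step 1. So the proposals of $(n,m)$ have regret $\mathcal O(\Lambda^2R)$ on the epoch.

For convex losses with range 6, the Hedge-weighted average of $E$ experts over $H$ rounds has regret at most $6\sqrt{(H/2)\ln E}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Here this is $\mathcal O(\Lambda\sqrt T)$. The proposals at round $t$ are independent of $z_t$, so the comparison holds for the expected risks as well. Summing over $\mathcal O(\Lambda)$ epochs proves both theorems. □

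### C.3. Proof of Theorem 3

A node $(m,a)$ exists only during $[a-5m,a+h_m)$, so each level has at most $5s+1$ live nodes. Each node stores $\mathcal O(k)$ vectors and $\mathcal O(kK)$ scalars, since all its averages are running sums. It uses at most two gradients and one projection per round. There are $\mathcal O(\Lambda^2)$ levels over all towers.

All stored quantities have norm at most $\mathrm{poly}(T)$. After each update, round them to accuracy $T^{-c}$ for a large constant $c=c(k)$. Models are rounded to a fixed net of $\Theta$, other vectors to a net of a ball, and the accumulator $S$ upward. By the volume bound on nets, each vector takes $\mathcal O(d\Lambda)$ bits.

Gradients are evaluated at the stored models. Weights and usable rounds are computed from the stored polynomial $\widehat{\boldsymbol\mu}$. Thus Lemma 4 and (11) remain exact, and no continuity of $\nabla\ell$ is needed. Rounding changes (9), the values of $\widehat{\boldsymbol\mu}$ and $\widehat g_J$, the bound $\mathbb E\Delta_a(\theta_J)\le\gamma_J$, and the Hedge losses by at most $\mathrm{poly}(T)\,T^{-c}$. These errors are absorbed by the term $n^{-1/2}$ in $\zeta_0$ and by the Hedge bound. □

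### C.4. Proof of Theorem 4

We prove the two terms separately and use whichever problem gives the larger bound. Write $\mu_t=\Pr(y_t=1)$. Note that $\psi_\beta(r)=0$ for $r\le0$, and $\psi_\beta(r)=r-\frac1{2\beta}$ for $r\ge1/\beta$.

#### The statistical term

Let $\Theta=\{(1,a,0,\dots,0):|a|\le1\}$ and $x=(-y/2,1/2,0,\dots,0)$. The argument of $\psi_\beta$ is $3/2-ya/2\ge1$, so the loss is a constant minus $ya/2$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals 1 on $[1/4,3/4]$. For a block length $2\le n\le T$ and independent uniform signs $\sigma_0,\sigma_1,\dots$, set

$$2\mu_t-1=\frac c{\sqrt n}\sum_j\sigma_j\,\chi(t/n-j),\qquad c=\min\big\{1/4,\ 1/\|\chi^{(k+1)}\|_\infty\big\}.$$

The laws of block $j$ under $\sigma_j=1$ and $\sigma_j=-1$ have KL divergence at most $\frac{16}3c^2\le\frac13$. By Pinsker's inequality, any learner's coordinate $a_t$ satisfies $|\mathbb E[\sigma_ja_t]|\le1/2$. Each round in the middle half of a block thus costs at least $c/(4\sqrt n)$ in expectation. The total is $\gtrsim T/\sqrt n$.

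This environment has $P_T^k\le T^{k+1}n^{-k-3/2}$. For $P>0$, take $n=\lceil2(T^{k+1}/P)^{2/(2k+3)}\rceil$. If $n\le T$, we obtain the second term of $R_{\rm stat}$. Otherwise that term is $\mathcal O(\sqrt T)$. Finally, the same argument with the constant sequence $2\mu_t-1=c\sigma_0/\sqrt T$ gives $\sqrt T$.

#### The memory term

**Step 1. Drift and parameters.** Fix a smooth 1-periodic function $\varphi:\mathbb R\to[0,1]$ with $\varphi(u)=u$ on $[1/4,3/4]$. Let $P_0=\max\{1,2\|\varphi^{(k+1)}\|_\infty\}$.

- If $P\ge P_0$, put $L'=T(P_0/P)^{1/(k+1)}$ and $\mu_t=\varphi(t/L')$.
- If $P<P_0$, put $L'=T$ and $\mu_t=t/T$.

In both cases $P_T^k\le P$, $L'\le T$, and $L'\asymp L$. Define

$$M=\Big\lfloor\min\big\{\sqrt{\beta/8},\ (sL'/3)^{1/5}\big\}\Big\rfloor,\qquad\text{so that}\qquad R_{\rm mem}(s)\asymp T\sqrt{\frac{M+1}{sL'}}.$$

If $M<128s$, then $R_{\rm mem}(s)\lesssim T/\sqrt L\lesssim R_{\rm stat}$ and there is nothing more to prove. So assume $M\ge128s$, and put

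$$\varepsilon=\frac1{32}\sqrt{\frac M{sL'}},\qquad\delta=M^{-2},\qquad d'=d-M-3.$$

From $M^2\le\beta/8$, $M^5\le sL'/3$, $M\ge128s$ and $d\ge16T$, we get

$$\delta\ge\max\{48\varepsilon,\ 8/\beta\},\qquad M\varepsilon\le\tfrac12,\qquad L'\ge2M,\qquad d'\ge d/2\ge8L'\ge\varepsilon^{-2}\ge M.\tag{13}$$

It suffices to show $\mathbf{Reg}_T\gtrsim\varepsilon T$.

**Step 2. The instance.** Let $q_j=j/M$ for $j\in[M]$. The domain consists of the vectors

$$\theta(p,v)=\Big(2,\ \sum_jp_jq_j,\ \sum_jp_jq_j^2,\ p,\ v\Big),$$

where $p$ is a probability vector on $[M]$ and $v\in\mathbb R^{d'}$ has $\|v\|\le1$. This set is convex, and $\|\theta\|^2\le8$ on it.

Draw hidden vectors $b_1,\dots,b_M$ independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$. Given the label $y$, the feature is $x=yu$, where $u$ has one of two forms with probability $1/2$ each:

$$u=\Big(0,\ \frac{1+y}4,\ -\frac14,\ 0,\ 0\Big)\qquad\text{or}\qquad u=\Big(\frac12,\ 0,\ 0,\ -\frac{\delta\sigma}4,\ -\frac\xi4\Big).$$

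Here $\sigma$ is uniform on $\{\pm1\}^M$. Given $\sigma$, the vector $\xi\in\{\pm1/\sqrt{d'}\}^{d'}$ has independent coordinates and mean $\varepsilon\sum_j\sigma_jb_j$. This is possible because $M\varepsilon\le1/2$. We have $\|x\|\le1$, and the class-conditional distributions do not depend on time.

For the first form, the argument of $\psi_\beta$ is $1+\frac14\sum_jp_j(q_j^2-(1+y)q_j)$. This is at least $3/4$, where $\psi_\beta$ is affine. For the second form, the argument is $Q/4$, where $Q=\delta\langle\sigma,p\rangle+\langle\xi,v\rangle$. The law of $Q$ is symmetric about zero. Hence, up to a term that does not depend on $\theta$,

$$16F_t(\theta(p,v))=2\sum_jp_j(q_j-\mu_t)^2+H(p,v),\qquad H(p,v)=\mathbb E_{\sigma,\xi}[\Psi(Q)].\tag{14}$$

Here $\Psi(r)=4\psi_\beta(|r|/4)+2/\beta$. By (13), $|r|\le\Psi(r)\le|r|+\delta/4$ for all $r$, and $\Psi(r)=|r|$ when $|r|\ge\delta/2$.

**Step 3. Small regret requires knowing $b_i$.** Fix $i\in[M]$. Since $\mathbb E_{\sigma,\xi}[\sigma_i\xi]=\varepsilon b_i$,

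$$H(p,v)\ge\mathbb E_{\sigma,\xi}[\sigma_iQ]=\delta p_i+\varepsilon\langle b_i,v\rangle.\tag{15}$$

Consider the comparator $\theta(\mathbf e_i,-b_i)$, where $\mathbf e_i$ is the $i$-th standard basis vector. There $\sigma_iQ=\delta-X$, with $X=\sigma_i\langle\xi,b_i\rangle$ and $\mathbb EX=\varepsilon$. If $X\le\delta/2$, then $\Psi(Q)=\delta-X$. Otherwise

$$\Psi(Q)-(\delta-X)\le2(X-\delta)_++\delta/4\le2X\le4X^2/\delta.$$

Averaging over the hidden vectors as well,

$$\mathbb EX^2\le\varepsilon^2\sum_j\mathbb E\langle b_j,b_i\rangle^2+\frac1{d'}\le\varepsilon^2\Big(1+\frac M{d'}\Big)+\frac1{d'}\le3\varepsilon^2.$$

Since $\delta\ge48\varepsilon$, it follows that $\mathbb EH(\mathbf e_i,-b_i)\le\delta-3\varepsilon/4$.

Now let $t$ be a round with $|\mu_t-q_i|\le\frac1{4M}$. For $j\ne i$ we have $2(q_j-\mu_t)^2-2(q_i-\mu_t)^2\ge\delta$. The first term of (14) therefore exceeds that of the comparator by at least $\delta(1-p_i)$. Adding (15) cancels the dependence on $p_i$. If $v_t$ is the last block of the learner's decision, then

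$$\mathbb E\Delta_t(\theta_t)\ge\frac\varepsilon{16}\Big(\frac34+\mathbb E\langle b_i,v_t\rangle\Big).\tag{16}$$

**Step 4. Cells and windows.** Fix a period $0\le j<\lfloor T/L'\rfloor$. For each $i$ with $[q_i-\frac1{4M},q_i+\frac1{4M}]\subseteq[\frac14,\frac34]$, define *cell* $i$ as the set of rounds with $|t/L'-j-q_i|\le\frac1{4M}$. Inequality (16) applies to all rounds of this cell. There are at least $M/4\ge32s$ cells in the period. Each contains at least $N_0=\lfloor L'/(2M)\rfloor\ge L'/(4M)$ rounds.

Form disjoint groups of $32s$ consecutive cells, covering at least $M/8$ cells. Fix one group, with index set $\mathcal S$. Let $W$ be the smallest interval of rounds that contains it. Since $L'\ge2M$, we have $|W|\le32sL'/M$, and so $|W|\varepsilon^2\le1/32$.

**Step 5. Information in a window.** Let $Y$ consist of the seed, the vectors $(b_i)_{i\notin\mathcal S}$, the state just before $W$, and all examples in $W$. Every decision in $W$ is a function of $Y$.

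The first two components are independent of $b_{\mathcal S}=(b_i)_{i\in\mathcal S}$. The state has entropy at most $sd$ nats, however it was produced. Given all hidden vectors, the examples in $W$ are independent of each other and of the state and seed. Let $\mathcal D_t^0$ be $\mathcal D_t$ with the vectors $b_{\mathcal S}$ replaced by zero. Mutual information is at most the average divergence to any reference law, so the chain rule gives

$$I(b_{\mathcal S};Y)\le sd+\sum_{t\in W}\mathbb E\,\mathrm{KL}(\mathcal D_t\,\|\,\mathcal D_t^0).$$

The two laws differ only in the distribution of $\xi$ given $\sigma$. For random signs with means $\alpha+r$ and $\alpha$, where $|\alpha|\le1/2$, the KL divergence is at most the $\chi^2$ divergence $r^2/(1-\alpha^2)\le\frac43r^2$. In each coordinate of $\sqrt{d'}\xi$, the shift $r$ has $\mathbb E_\sigma r^2=\varepsilon^2|\mathcal S|$. The second form of $u$ has probability $1/2$, so each divergence in the sum is at most $d'\varepsilon^2|\mathcal S|$. Therefore

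$$I(b_{\mathcal S};Y)\le sd+d'|\mathcal S|/32.$$

Put $\pi_i=(\mathbb E\|\mathbb E[b_i\mid Y]\|^2)^{1/2}$. A uniform sign $\varsigma$ satisfies $\mathbb E(\mathbb E[\varsigma\mid Y])^2\le2I(\varsigma;Y)$ by Pinsker's inequality. The coordinates of $b_{\mathcal S}$ are independent, so their mutual informations with $Y$ sum to at most $I(b_{\mathcal S};Y)$. With $|\mathcal S|=32s$ and $d\le2d'$,

$$\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\pi_i^2\le\frac{2I(b_{\mathcal S};Y)}{d'|\mathcal S|}\le\frac18+\frac1{16}<\frac14.$$

The average of the $\pi_i$ is thus at most $1/2$. Moreover, $|\mathbb E\langle b_i,v_t\rangle|\le\pi_i$ for $t\in W$, because $v_t$ is a function of $Y$ with norm at most 1.

**Step 6. Summation.** Apply (16) to exactly $N_0$ rounds in each cell of the group. Their total expected regret is at least $N_0|\mathcal S|\varepsilon/64$. All other rounds have nonnegative regret. Summing over groups and periods, the regret averaged over the hidden vectors is at least

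$$\Big\lfloor\frac T{L'}\Big\rfloor\cdot\frac M8\cdot\frac{L'}{4M}\cdot\frac\varepsilon{64}\ \ge\ \frac{\varepsilon T}{4096}\ \gtrsim\ R_{\rm mem}(s).$$

Some fixed choice of the hidden vectors attains at least this average. □

### C.5. Proof of Theorem 5

The lower bound is Theorem 4. For the upper bound, run the framework with a power of two $s'\asymp s/\Lambda^3$, small enough that Theorem 3 fits in $sd$ bits. Theorem 1 and $R_{\rm mem}(s')\lesssim\Lambda^{3/2}R_{\rm mem}(s)$ give the claim.

By (2), $R_{\rm mem}(s^\star)\le R_{\rm stat}$, so $\widetilde{\mathcal O}(s^\star d)$ bits suffice. Conversely, suppose that $sd$ bits give regret at most $\Gamma R_{\rm stat}$, where $s\ge1$ and $\Gamma\ge1$. Theorem 4 gives $R_{\rm mem}(s)\lesssim\Gamma\epsilon T$. Hence $sL\gtrsim\min\{(\Gamma\epsilon)^{-5/2},\sqrt\beta\,(\Gamma\epsilon)^{-2}\}$, and so $s\gtrsim s^\star/\Gamma^{5/2}$. As elsewhere in the paper, necessity here concerns budgets of at least one bit per coordinate ($s\ge1$); we make no claim about smaller budgets. □
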